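# A short proof of flow level convergence for multi-class queueing networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walton showed that a multi-class queueing network which sends documents one packet at a time converges to a bandwidth sharing model as documents become long and service becomes fast. We give a short proof. Document sizes are general and, as in the original argument, the closed networks with distinguishable packets are irreducible and the limit has no simultaneous events. Convergence holds in the Skorohod topology on $[0,T]$ provided that, almost surely, the limit has no departure at time $T$. The original statement omits this proviso, and we show that it is necessary. The proof identifies the limit's departure times as the only zero of a continuous map on a compact set, and the queueing network's departure times as an approximate zero.

## 1. Introduction

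Document transfer in a communication network can be modelled at two levels. At the packet level, a document is a sequence of packets which cross a multi-class queueing network of the kind studied by Baskett et al. [1] and Kelly [4]. At the flow level, introduced by Massoulié and Roberts [5], a document is a quantity of fluid which drains at a rate determined by the documents present. When this rate is the throughput of a closed queueing network, the flow level model is called the spinning network, or the store-and-forward network of Bonald and Proutière [3].

Walton proved that the first model converges to the second. He treated exponential sizes and processor sharing queues in [8], and general sizes and disciplines in [9, Theorem 5.1]. We give a simpler proof of the general theorem. No result of [8] or [9] is used. Beyond elementary facts about Markov chains, we need only Skorohod's representation theorem and the strong law for a finite chain.

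Two points in the statement of [9] need care. Its irreducibility assumption must be read with packets distinguished from one another, which is how it is used there. Also, the end point $T$ must not be a time at which the limit has a departure with positive probability. In Section 6 we show that the statement is false without these two provisions. We also show that our theorem covers every network for which convergence holds for all admissible sizes and initial states.

### 1.1 An informal description of the proof

The proof in [9] is an induction over arrivals and departures. Each step couples all the prelimit networks to one closed network, started at suitable hitting times. It then inverts a renewal limit to locate each possible next departure, checks that the networks agree on the next event, and re-establishes convergence of the state after that event.

We treat all departures at once. Fix the arrival times $a_d$ and sizes $x_d$ of the finitely many documents which arrive before time $T$. In the spinning network, the departure times $b_d$ solve

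$$x_d=\int_{a_d}^{b_d}(\text{rate given to } d \text{ at time } s)\,\mathrm ds\qquad\text{for every document } d .$$

The right-hand side is a continuous, one-to-one function of the vector $b$. By the strong law, the departure times of the queueing network solve the same equations up to a small error. This estimate needs only a bound on the number of events, and no knowledge of their times or order. Compactness now forces the two vectors of departure times to be close. There is no induction, no coupling of packet movements and no analysis of individual departure times.

Several ingredients come from earlier work. Averaging a closed network between events is the idea of [8, 9], and we also follow [9] in representing the inputs on one probability space and in using a piecewise linear time change. The throughput calculation is the classical partial balance argument [4]. Ravner and Nazarathy [6, Section 2] use equations of the above form, and the uniqueness of their solution, for a deterministic processor sharing system with equal job sizes. The passage from an approximate zero to the true zero is the usual consistency argument for estimating equations [7, Chapter 5]. What we add is their combination, which replaces the induction.

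### 1.2 Organisation

Section 2 fixes notation. Section 3 defines the queueing networks and computes their throughput, and Section 4 defines the limit. Section 5 states and proves the convergence result, Theorem 5.1. Section 6, which is not needed for that proof, justifies the two provisions above.

## 2. Notation and network structure

There is a finite set $\mathcal J$ of queues and a finite set $\mathcal I$ of routes. Route $i$ visits the queues $j^i_1,\dots,j^i_{k_i}$ in order, and queue $j$ appears $\zeta_{ji}$ times in this list. Every document $d$ has a route $i(d)$. The *count vector* $n\in\mathbb Z_+^{\mathcal I}$ of a finite set of documents gives the number on each route, and $e_i$ is the $i$-th unit vector.

A *flow level state* $y$ consists of a count vector $n$ and, for each route, an ordered list $0\le y_{i1}\le\dots\le y_{in_i}$ of residual document sizes. We put $\|y-y'\|=\max_{i,k}|y_{ik}-y'_{ik}|$ if the count vectors agree, and $\|y-y'\|=\infty$ otherwise. The metric $\|y-y'\|\wedge1$ is separable. The Skorohod distance between two paths on $[0,T]$ is

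$$\inf_\lambda\ \sup_{t\le T}\ \max\big\{|\lambda(t)-t|,\ \|y(\lambda(t))-y'(t)\|\wedge 1\big\},$$

where $\lambda$ ranges over the increasing bijections of $[0,T]$.

Sorting two vectors does not increase their distance in the maximum norm. Indeed, the $k$-th smallest entry is a monotone function of the vector, and it increases by $\eta$ when every entry does.

## 3. Multi-class queueing networks

### 3.1 Networks with spinning

When queue $j$ holds $m$ packets, they occupy positions $1,\dots,m$, and the packet in position $l$ completes service at rate $\phi_j(m)\gamma_j(l,m)$. A packet which joins $m-1$ others takes position $l$ with probability $\delta_j(l,m)$. In both cases the other packets keep their relative order. Here $\phi_j(0)=0$ and, for $m\ge1$,

$$\phi_j(m)>0,\qquad \sum_{l=1}^m\gamma_j(l,m)=\sum_{l=1}^m\delta_j(l,m)=1 .$$

In a *network with spinning*, documents arrive on the routes as independent Poisson processes of rates $\nu_i$, with independent positive integer sizes. A document has one packet in the network, which passes through stages $1,\dots,k_i$ of its route. We call one such passage a *lap*. At the end of a lap the document's residual size falls by one. The document leaves if this size is now zero, and otherwise its packet returns to stage 1.

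### 3.2 Closed networks

Let $S$ be a finite set of documents. A *configuration* of $S$ specifies the stage of each document's packet and the order of the packets in each queue. The configurations form a finite set $\mathcal Q(S)$. The *closed network* is the Markov chain on $\mathcal Q(S)$ in which these packets make laps for ever and no others arrive. We write $\bar A_d(t)$ for the number of laps that $d$ completes in it by time $t$.

**Assumption 1.** For every $S$, the closed network on $\mathcal Q(S)$ is irreducible.

Define

$$B_n=\sum_m\prod_{j\in\mathcal J}\Bigg(\frac{m_j!}{\phi_j(1)\cdots\phi_j(m_j)}\prod_{i:\,\zeta_{ji}>0}\frac{\zeta_{ji}^{m_{ji}}}{m_{ji}!}\Bigg).$$

The sum is over non-negative integers $(m_{ji}:\zeta_{ji}>0)$ with $\sum_jm_{ji}=n_i$ for each $i$, and $m_j=\sum_im_{ji}$. If $S$ has count vector $n$ and $d\in S$ has route $i$, put

$$r_d(S)=\frac{B_{n-e_i}}{n_iB_n}>0. \tag{3.1}$$

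For $d\notin S$, put $r_d(S)=0$.

**Proposition 3.1.** *Under Assumption 1,*

$$\bar A_d(t)/t\to r_d(S)\ \text{ a.s., for every } S,\text{ every } d\in S\text{ and every initial configuration.} \tag{3.2}$$

*Proof.* Give a configuration $q$ with queue lengths $m_j$ the weight $w(q)=\prod_j\prod_{l=1}^{m_j}\phi_j(l)^{-1}$. To count configurations with given $(m_{ji})$, choose the route in each position, then its stage, and then the names of the documents. This gives

$$W(S):=\sum_{q\in\mathcal Q(S)}w(q)=B_n\prod_i n_i!\,.$$

The *flux* of a transition is its rate times the weight of the state it leaves. We include transitions which leave the state unchanged. Each transition removes some packet $d$ from some stage $k$, leaving a configuration $p$ of $S\setminus\{d\}$, and then reinserts it at the next stage. Fix $(d,k,p)$, let $j$ be the queue of that stage, and let $m-1$ be its length in $p$. The total flux of these transitions is

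$$\sum_{l=1}^m\frac{w(p)}{\phi_j(m)}\,\phi_j(m)\gamma_j(l,m)=w(p). \tag{3.3}$$

Deleting the packet in position $l$ of queue $j$ from $q$ leaves a configuration of weight $w(q)\phi_j(m_j)$. By (3.3), the flux into $q$ through insertion at that position is $w(q)\phi_j(m_j)\delta_j(l,m_j)$. The sum over $l$ and $j$ is $w(q)\sum_j\phi_j(m_j)$, which is the flux out of $q$. So $w/W(S)$ is a stationary distribution.

In a finite irreducible chain, the number of transitions of a given kind per unit time converges almost surely to their stationary rate. (This is the renewal-reward theorem for returns to the initial state.) Summing (3.3) over $p$, with $k$ the last stage of $d$, shows that the stationary rate of laps of $d$ is $W(S\setminus\{d\})/W(S)=r_d(S)$. ∎

## 4. Bandwidth sharing networks

In the *spinning network*, documents again arrive as independent Poisson processes of rates $\nu_i$, but their sizes are independent positive real numbers. Initial residual sizes are also positive. Route $i$ receives bandwidth $\Lambda^{SN}_i(n)=B_{n-e_i}/B_n$, shared equally among its documents. Thus, while the set of documents present is $S$, the residual size of $d\in S$ decreases at rate $r_d(S)$. A document leaves when its residual size reaches zero.

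## 5. Convergence to spinning networks

### 5.1 Scaling and assumptions

Let $Y^{(\infty)}$ be the flow level state of a spinning network whose route $i$ sizes are distributed as $X_i^{(\infty)}$. For $c\in\mathbb N$, let $Y^{(c)}$ be the flow level state of a network with spinning which has the same routes and arrival rates, service capacities $c\phi_j(\cdot)$, and sizes distributed as $X_i^{(c)}$, where

$$X_i^{(c)}/c\Rightarrow X_i^{(\infty)},\qquad i\in\mathcal I .$$

The initial positions of the packets are arbitrary.

**Assumption 2.** Almost surely, no two arrival or departure events of $Y^{(\infty)}$ occur at the same time.

### 5.2 Theorem and proof

**Theorem 5.1.** *Suppose that Assumption 1, or just its consequence (3.2), holds. Suppose also that Assumption 2 holds and that $Y^{(c)}(0)/c\Rightarrow Y^{(\infty)}(0)$. Then*

$$Y^{(c)}/c\Rightarrow Y^{(\infty)}\quad\text{as } c\to\infty$$

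*in the Skorohod topology on $[0,T]$, for every $T>0$ such that*

$$\mathbb P\big(Y^{(\infty)}\text{ has a departure at time }T\big)=0. \tag{5.1}$$

Condition (5.1) excludes at most countably many $T$, because the law of each document's departure time has at most countably many atoms.

*Proof.* We fix the inputs, write down the equations for the departure times, show that these times converge, and deduce convergence of the paths.

**Fixing the inputs.** Skorohod's representation theorem [2, Theorem 6.7] says that a weakly convergent sequence in a separable metric space can be realised so as to converge almost surely. Apply it to the initial flow level state and, independently, to the size of each arriving document. Use the same arrival times in all the networks, and discard arrivals after time $T$, which do not affect the paths on $[0,T]$.

Now condition on these inputs and on the initial configurations. The path $Y^{(\infty)}$ becomes deterministic. By bounded convergence, it suffices to show that $Y^{(c)}/c$ converges to it in probability, for almost every value of the inputs.

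Name the initial documents by route and rank. For all large $c$, the networks then share one finite set $\mathcal D$ of $K$ documents, and we may suppose that $K\ge1$. Document $d$ arrives at time $a_d\in[0,T)$, with $a_d=0$ for the initial documents. Its size in the $c$-th network is $x^c_d$, where $x_d^c/c\to x_d>0$.

**The departure equations.** Let $r_{\min}$ and $r_{\max}$ be the least and greatest values of $r_d(S)$ over $d\in S\subset\mathcal D$. Put $H=T+(1+\max_dx_d)/r_{\min}$. For a vector $b$ of candidate departure times in the box $\mathcal B=\prod_d[a_d,H]$, define

$$S_b(t)=\{d:a_d\le t<b_d\},\qquad z_d(b,t)=x_d-\int_0^tr_d(S_b(s))\,\mathrm ds .$$

Write $|b-b'|=\sum_d|b_d-b'_d|$. The sets $S_b(s)$ and $S_{b'}(s)$ differ for a set of times of measure at most $|b-b'|$, so

$$|z_d(b,t)-z_d(b',t')|\le r_{\max}\big(|b-b'|+|t-t'|\big). \tag{5.2}$$

Let $b^\infty$ be the vector of departure times in the spinning network. It lies in $\mathcal B$, since $b_d^\infty\le a_d+x_d/r_{\min}<H$. While $d$ is present, its residual size is $z_d(b^\infty,t)$. Hence $b^\infty$ solves

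$$z_d(b,H)=0,\qquad d\in\mathcal D. \tag{5.3}$$

In the $c$-th network, let $b^c_d$ be the minimum of $H$ and the departure time of $d$. The set of documents present at time $t<H$ is then $S_{b^c}(t)$. Let $Z^c_d(t)\ge0$ be $x_d^c$ minus the number of laps that $d$ has completed by time $t$. We compare $Z^c$ with $z$ evaluated at the network's *own* departure times.

**Lemma A.** *As $c\to\infty$,*

$$\varepsilon_c:=\max_d\sup_{t\le H}\big|Z_d^c(t)/c-z_d(b^c,t)\big|\to0\quad\text{in probability.}$$

*Proof of Lemma A.* Let $\mathbb P_q$ be the law of the closed network started from $q\in\mathcal Q(S)$. Put

$$\Delta_c=\max_{d\in S}\sup_{u\le H}\big|\bar A_d(cu)/c-r_d(S)u\big|,$$

with $\Delta_c=0$ if $S$ is empty. By (3.2), for each $\eta>0$ there is an almost surely finite $C$ such that $|\bar A_d(t)-r_d(S)t|\le\eta t+C$ for all $t\ge0$ and $d\in S$. So $\Delta_c\le\eta H+C/c$, and $\Delta_c\to0$ almost surely.

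The arrivals and departures of the $c$-th network cut $[0,H]$ into at most $2K+1$ intervals. Apply the strong Markov property at the start of one of them. Up to and including the end of that interval, laps are completed as in a closed network run at speed $c$ from the current configuration. So, over the interval, the error $Z^c_d(t)/c-z_d(b^c,t)$ moves from its starting value by at most the $\Delta_c$ of that closed network. For absent documents it does not move. A union bound over the intervals gives, for every $\eta>0$,

$$\mathbb P\Big(\varepsilon_c>\max_d|x^c_d/c-x_d|+(2K+1)\eta\Big)\le(2K+1)\max_q\mathbb P_q(\Delta_c>\eta).$$

The last maximum is over the finitely many configurations of subsets of $\mathcal D$, so it tends to zero. ∎

**Lemma B.** *The only solution of (5.3) in $\mathcal B$ is $b^\infty$, and $b^c\to b^\infty$ in probability.*

*Proof of Lemma B.* Take $b\ne b'$ in $\mathcal B$. Among the documents with $b_d\ne b'_d$, choose one for which $b_d\wedge b'_d$ is least, and say $b_d<b'_d$. Then $S_b$ and $S_{b'}$ agree before time $b_d$, so

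$$z_d(b,H)-z_d(b',H)=\int_{b_d}^{b'_d}r_d(S_{b'}(s))\,\mathrm ds>0 .$$

Thus $b$ and $b'$ cannot both solve (5.3).

If $b_d^c=H$ for some $d$, then $z_d(b^c,H)\le x_d-r_{\min}(H-T)\le-1$, and so $\varepsilon_c\ge1$. Hence, when $\varepsilon_c<1$, every document has left by time $H$. In that case $Z_d^c(H)=0$ for all $d$, and

$$\max_d|z_d(b^c,H)|\le\varepsilon_c .$$

For $\eta>0$, the continuous function $b\mapsto\max_d|z_d(b,H)|$ has no zero on the compact set $\{b\in\mathcal B:|b-b^\infty|\ge\eta\}$. It is therefore at least some $\theta\in(0,1)$ on that set. By Lemma A,

$$\mathbb P(|b^c-b^\infty|\ge\eta)\le\mathbb P(\varepsilon_c\ge\theta)\to0. \qquad ∎$$

**Skorohod convergence.** Let $g$ be the smallest gap between distinct numbers among $0$, $T$, the $a_d$ and the $b_d^\infty$. By Lemma B, $|b^c-b^\infty|<g/2$ with probability tending to one. We work on this event.

Let $\lambda$ be the piecewise linear map which fixes $0$, $T$ and every $a_d$, and which sends each $b^\infty_d<T$ to $b_d^c$. By Assumption 2 these prescriptions do not conflict, and by the choice of $g$ they preserve order. So $\lambda$ is an increasing bijection of $[0,T]$, and $\sup_t|\lambda(t)-t|\le|b^c-b^\infty|$.

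By (5.1), the remaining documents have $b^\infty_d>T$, and hence $b^c_d>T$. It follows that $S_{b^c}(\lambda(t))=S_{b^\infty}(t)$ for all $t\le T$. Since sorting does not increase distances, (5.2) gives

$$\Big\|\frac{Y^{(c)}(\lambda(t))}{c}-Y^{(\infty)}(t)\Big\|\le\max_d\Big|\frac{Z_d^c(\lambda(t))}{c}-z_d(b^\infty,t)\Big|\le\varepsilon_c+2r_{\max}|b^c-b^\infty|$$

for all $t\le T$. By Lemmas A and B, the Skorohod distance between $Y^{(c)}/c$ and $Y^{(\infty)}$ tends to zero in probability. This proves Theorem 5.1. ∎

## 6. Necessity of the conditions

The theorem in [9] is stated for every $T>0$. Its irreducibility assumption is written for states which record only the route and stage of each packet. However, the throughput calculation there takes all arrangements of a route's packets to be equally likely, and a single last-come-first-served queue is named as an excluded case. Both indicate that Assumption 1 is intended. The next result shows that, however that assumption is read, (5.1) and (3.2) lose nothing.

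**Proposition 6.1.**

*(a) If Assumption 2 holds and $Y^{(c)}/c\Rightarrow Y^{(\infty)}$ on $[0,T]$, then (5.1) holds.*

*(b) If a network violates (3.2), then there are size distributions, initial states and a time $T$ which satisfy the other hypotheses of Theorem 5.1, and for which convergence fails.*

*Proof.* Two paths at Skorohod distance less than one have the same count vectors after a time change which fixes $T$. So the events "the count vector jumps at $T$" and "the count vector equals $n$ throughout $[0,T]$" have continuous indicator functions.

(a) The first event has probability zero for each prelimit Markov chain, and hence for the limit. By Assumption 2, every departure changes the count vector. This gives (5.1).

(b) We first check that Assumption 2 and (5.1) hold whenever the initial and arriving documents have independent sizes with densities. Fix the arrivals up to any finite time. Their sizes are recovered from their departure times by the Lipschitz map $x_d=\int_{a_d}^{b_d}r_d(S_b(s))\,\mathrm ds$. A departure which coincides with another event, or with $T$, confines $b$ to finitely many hyperplanes. It therefore confines $x$ to a Lebesgue null set.

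Now let (3.2) fail from the configuration $q\in\mathcal Q(S)$, and let $n$ be the count vector of $S$. The invariance of $w$ in Proposition 3.1 did not use irreducibility. Since $w>0$, every communicating class is closed. So, started from $q$, the documents have constant long-run lap rates $r'_d$, and $r'_f\ne r_f(S)$ for some $f\in S$.

Give the documents of $S$ independent sizes $x_d$, uniform on disjoint closed intervals in $(0,\infty)$. Give arriving documents exponential sizes. In the $c$-th network, replace each size $x$ by $\lceil cx\rceil$ and start from $q$. Choose $T$ so small that, at either set of rates, the residual sizes of $S$ stay positive and distinct on $[0,T]$. Let $(i,k)$ be the route and rank of $f$, and define

$$G(y)=\big|y_{ik}(0)-y_{ik}(T)-r_f(S)T\big|\wedge1$$

if the count vector equals $n$ throughout $[0,T]$, and $G(y)=0$ otherwise. Then $G$ is bounded and continuous, and $G(Y^{(\infty)})=0$ almost surely. With positive probability there is no arrival in $(0,T]$. Given this event, $G(Y^{(c)}/c)$ converges in probability to $(|r'_f-r_f(S)|T)\wedge1>0$. So $\mathbb E\,G(Y^{(c)}/c)$ does not tend to $\mathbb E\,G(Y^{(\infty)})$. ∎

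Both failures occur with one queue of unit capacity, visited once by a single route with arrival rate $\nu$.

For (5.1), take $\gamma(l,m)=\delta(l,m)=1/m$, exponential arriving sizes, and one initial document of size 1. Assumption 1 holds. So does Assumption 2, because almost surely no arrival occurs at a departure time or brings a size equal to a current residual size. Yet there is a departure at $T=1$ with probability at least $e^{-\nu}$.

For (3.2), take $\gamma(m,m)=\delta(m,m)=1$. If packets are not distinguished, each closed network has one state and is irreducible. Yet one packet receives all the service, so (3.2) fails as soon as two documents are present.
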